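\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathrsfs}
\usepackage{bbm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\ts}{{\theta^{\star}}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\PI}{\mathrm{PI}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Stein estimators for discrete distributions on unknown domains:\\ sharp dimension thresholds}
\author{Claude}
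\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study parameter estimation from $n$ observations in $\mathbb{Z}^d$ that are truncated to an unknown domain. Fischer showed that estimating a fixed finite rectangle does not change the asymptotic covariance of a Stein estimator. We modify the estimating equations so that they are exactly unbiased and keep their closed-form solutions. The new estimator is asymptotically equivalent to the one that knows the domain, for every fixed subset of $\mathbb{Z}^d$ and uniformly over any intersection-closed class of domains of VC dimension $V=o(n)$. For every such class this range is best possible, whereas plugging in the estimated domain requires $V=o(\sqrt n)$. For rectangles we go beyond this range and attain the minimax rate $n^{-1/2}+\sqrt d/n$. In particular, the parameter can be estimated consistently as soon as $d=o(n^2)$.
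\end{abstract}

\noindent{{\bf{Keywords:}}} discrete distributions; minimax rates; Stein's method; unknown truncation; VC dimension

\section{Introduction}
Count data are often recorded only when they fall into a certain region, and this region may be unknown. Stein's Method of Moments \cite{ebner} suits truncated models well, because its estimating equations are free of the normalizing constant and can often be solved explicitly. It was developed for continuous distributions on a known domain in \cite{fgs} and for distributions on $\mathbb{Z}^d$ by Fischer \cite{fischer}. The main theorem of the latter paper, \cite[Theorem 4.4]{fischer}, concerns a fixed finite interval with unknown endpoints, and an extension to rectangles is indicated. It says that inserting the sample minimum and maximum into the test functions leaves the asymptotic covariance unchanged. The underlying reason is that every endpoint is eventually observed. This argument breaks down if the domain is infinite or has many faces of small probability. Each face that has not been located then biases the equations, and the biases can add up as in the incidental parameter problem \cite{neymanscott}. \par

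This paper determines how complex an unknown domain can be before it costs accuracy. A discrete Stein operator is a sum of terms, each attached to a move from one point to another. The terms of two opposite moves cancel in expectation if both points lie in the domain. We keep a move of an observation only if the other half of the sample proves that the move cannot cross the boundary. This preserves the Stein identity for every sample size. Write $\hat\theta_n$ for the resulting estimator, $\hat\theta_n^{\OR}$ for the \textit{oracle estimator}, which uses the true domain, and $\hat\theta_n^{\PI}$ for the \textit{plug-in estimator}, which follows \cite{fischer}. Under regularity conditions we prove the following.
\begin{itemize}
\item We have $\sqrt n(\hat\theta_n-\hat\theta_n^{\OR})\to0$ in probability for every fixed domain, finite or infinite and of any shape. The same holds uniformly over any intersection-closed class of domains of Vapnik--Chervonenkis (VC) dimension $V=o(n)$. For bounded estimating functions the distance to the oracle is $O_{\Pb}(\sqrt V/n)$ (Theorem \ref{theorem_oracle}).
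\item For rectangles and monotone estimating equations, the error of $\hat\theta_n$ is $O_{\Pb}(n^{-1/2}+\sqrt d/n)$ whenever $d=o(n^2)$. The coordinates need not be independent (Theorem \ref{theorem_rectangles}).
\item Neither rate can be improved by any estimator, and the first is optimal for each individual class of domains. The plug-in estimator only achieves the distance $V/n$. If $d$ is proportional to $n$, then already in a Poisson model no estimator has the oracle variance uniformly (Theorems \ref{theorem_lower_class} and \ref{theorem_lower_poisson}).
\end{itemize}
For rectangles, the range in which the oracle covariance is guaranteed thus grows from $d=o(\sqrt n)$ for the plug-in estimator to the optimal $d=o(n)$. The range of consistency grows from $d=o(n)$ to the optimal $d=o(n^2)$. \par

Two lines of research are closest to ours. The first is truncated statistics in high dimensions, where an unknown domain is treated in \cite{ktz} for Gaussians and in \cite{lmz} for log-concave exponential families. The sample size bounds given there for VC classes are at least linear in $V$, and the algorithm for rectangles in \cite{lmz} begins by learning the rectangle. Recently, \cite{vkw} used Stein identities to estimate a Gaussian to accuracy $\varepsilon$ without learning the domain. This takes $d^{O(k)}/\varepsilon^2$ samples if the boundary lies in the zero set of a polynomial of degree $k$. These papers deal with continuous models and allow the dimension of the parameter to grow, so their results and ours do not imply each other. The second line concerns asymptotic variances in a fixed model. See \cite{barlev,akahira} for continuous exponential families with one or two unknown endpoints, \cite{takenouchi,uehara} for efficient estimators in discrete models that only sum over the observed values, and \cite{nagai} for the efficiency of estimators based on Stein operators on a known sample space. \par

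We borrow several tools. Stein identities built from antisymmetric functions go back to \cite{stein}, and exchanging the two halves of a sample is the cross-fitting of \cite{schick,chernozhukov}. The hull of a sample in an intersection-closed class comes from learning theory \cite{natarajan,hsw,hlw}, and was used to estimate volumes and integrals in \cite{baldin,last}. What we add is the rule for selecting moves, the proof that enough moves survive when $d\gg n$ (Lemma \ref{lemma_information}), and the matching lower bounds. \par

Our results have some limitations. The dimension of the parameter is fixed. Moment conditions are imposed on the absolute values of the terms of the Stein operator, so cancellations between them are not exploited. For nonlinear equations we study the root near the true parameter, as in \cite{fischer}. Beyond $d=o(n)$, asymptotic normality is proved for a half-sample version of $\hat\theta_n$ under an additional non-degeneracy condition. \par

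Section \ref{section_estimation} defines the estimator and proves the Stein identity. Section \ref{section_unknown} compares the estimator with the oracle. High-dimensional rectangles are the subject of Section \ref{section_rectangles}, and Section \ref{section_lower} contains the lower bounds.

\section{Estimation} \label{section_estimation}
Let $p_\theta$, $\theta\in\Theta\subset\mathbb{R}^q$, be probability mass functions with a common known support $S\subset\mathbb{Z}^d$. What is known about the shape of the domain is described by a class $\mathscr D$ of subsets of $\mathbb{Z}^d$, which contains $\mathbb{Z}^d$ and is closed under arbitrary intersections. The truncation domain is $U=S\cap D^\star\neq\emptyset$ for an unknown $D^\star\in\mathscr D$. The observations $X_1,\ldots,X_n$, $n\ge2$, and a generic copy $X$ are i.i.d.\ with mass function
\begin{align*}
\pi(k)=\frac{p_{\ts}(k)}{\sum_{l\in U}p_{\ts}(l)},\qquad k\in U .
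\end{align*}
The \textit{hull} $[A]$ of a set $A$ is the smallest member of $\mathscr D$ containing $A$. A finite set is \textit{shattered} if each of its subsets is cut out by a member of $\mathscr D$, and the VC dimension $V$ is the supremum of the sizes of shattered sets. For example, the polyhedra $\{k:u_j^\top k\le b_j,\ j=1,\ldots,N\}$ with known $u_j$ and unknown $b_j\in[-\infty,\infty]$ have $V\le N$. In particular, rectangles have $V\le2d$; their sides may be unbounded or single points. If nothing is known, we take the class of all subsets, for which $V=\infty$.

A \textit{flow} is a family of functions $\phi_\theta:S\times S\to\mathbb{R}^q$ such that
\begin{align} \label{eq_flow}
p_\theta(k)\phi_\theta(k,l)=-p_\theta(l)\phi_\theta(l,k),\qquad k,l\in S.
\end{align}
The oracle estimator $\hat\theta_n^{\OR}$ is a zero of
\begin{align*}
\Psi_n^{\OR}(\theta)=\frac1n\sum_{i=1}^n\psi_\theta(X_i),\qquad\text{where}\quad\psi_\theta(k)=\sum_{l\in U}\phi_\theta(k,l).
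\end{align*}
The plug-in estimator $\hat\theta_n^{\PI}$ is obtained by replacing $U$ with $S\cap[\{X_1,\ldots,X_n\}]$.

\begin{Example} \label{example_density}
Let $\ee_1,\ldots,\ee_d$ be the unit vectors. Choose test functions $f_j:S\to\mathbb{R}^q$ and functions $\tau_\theta^{(j)}:S\to\mathbb{R}$. For $k\in S$ and $l=k+\ee_j\in S$ put
\begin{align*}
\phi_\theta(k,l)=f_j(l)\tau^{(j)}_\theta(l)\frac{p_\theta(l)}{p_\theta(k)},\qquad \phi_\theta(l,k)=-f_j(l)\tau^{(j)}_\theta(l),
\end{align*}
and let $\phi_\theta$ vanish on all other pairs. If $d=1$ and $U=\{a,\ldots,b\}$, then $\psi_\theta=\Delta^+(f\tau_\theta p_\theta)/p_\theta$, where $\Delta^+$ is the forward difference and $f=f_1\one_{\{a+1,\ldots,b\}}$. This is the Stein operator of \cite{fischer}. For $d>1$ we obtain linear combinations of the components of its multivariate version.
\end{Example}

We call a pair $\{k,l\}$ \textit{safe} for a set $A$, and write $k\sim_Al$, if every $D\in\mathscr D$ with $A\subset D$ contains either both or neither of $k$ and $l$. Any two points of $[A]$ form a safe pair, but there can be many more. Define
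\begin{align*}
\psi^A_\theta(k)=\sum_{l\in S:\ k\sim_Al}\phi_\theta(k,l),\qquad G(k)=\sum_{l\in U}\Vert\phi_{\ts}(k,l)\Vert .
\end{align*}
The function $\psi^A_\theta$ can be evaluated without knowing $U$, and it still satisfies the Stein identity.

\begin{Theorem} \label{theorem_identity}
If $\E[G(X)]<\infty$, then $\E[\psi_{\ts}(X)]=0$ and $\E[\psi^A_{\ts}(X)]=0$ for every $A\subset U$.
\end{Theorem}
\begin{proof}
Let $k\in U$ and $l\in S$ with $k\sim_Al$. The set $D^\star$ contains $A$ and $k$, hence also $l$, and so $l\in U$. Therefore
\begin{align*}
\E[\psi^A_{\ts}(X)]=\sum_{k,l\in U:\ k\sim_Al}\pi(k)\phi_{\ts}(k,l).
\end{align*}
The series converges absolutely. Exchanging $k$ and $l$ preserves the range of summation and changes the sign by \eqref{eq_flow}, so the sum is zero. The first claim is the case $A=U$.
\end{proof}

Let $m=\lfloor n/2\rfloor$ and set
\begin{align*}
\mathcal I_1=\{1,\ldots,m\},\quad A_1=\{X_{m+1},\ldots,X_{2m}\},\qquad \mathcal I_2=\{m+1,\ldots,n\},\quad A_2=\{X_1,\ldots,X_m\}.
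\end{align*}
Our estimator $\hat\theta_n$ is a zero of
\begin{align} \label{eq_estimator}
\Psi_n(\theta)=\frac1n\sum_{s=1}^2\sum_{i\in\mathcal I_s}\psi^{A_s}_\theta(X_i).
\end{align}
Since $A_s$ is independent of $(X_i)_{i\in\mathcal I_s}$, Theorem \ref{theorem_identity} gives $\E[\Psi_n(\ts)]=0$. The function $\Psi_n$ arises from $\Psi_n^{\OR}$ by deleting terms. If the flow is affine in $\theta$, then $\hat\theta_n$ solves a linear system.

\begin{Example} \label{example_all_sets}
If $\mathscr D$ consists of all sets, two distinct points form a safe pair exactly when both lie in $A$. For the Poisson distribution with mean $\theta$, Example \ref{example_density} with $\tau_\theta(k)=k$ and $f_1=1$ gives
\begin{align*}
\hat\theta_n=\frac{\sum_{s}\sum_{i\in\mathcal I_s}X_i\one\{X_i-1,X_i\in A_s\}}{\sum_{s}\sum_{i\in\mathcal I_s}\one\{X_i,X_i+1\in A_s\}} .
\end{align*}
\end{Example}

\begin{Example} \label{example_rectangles}
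Let $\mathscr D$ be the class of rectangles and let $A$ be finite and nonempty. Then
\begin{align} \label{eq_safe_rectangle}
k\sim_Ak+\ee_j\qquad\text{if and only if}\qquad\min_{x\in A}x_j\le k_j<\max_{x\in A}x_j .
\end{align}
Indeed, if the inequalities hold, the $j$th side of any rectangle containing $A$ contains $k_j$ and $k_j+1$. Otherwise one of $[A\cup\{k\}]$ and $[A\cup\{k+\ee_j\}]$ separates the two points. The condition involves a single coordinate, so observations outside the hull can still contribute to \eqref{eq_estimator}. This is essential in Section \ref{section_rectangles}.
\end{Example}

\section{Unknown truncation domain} \label{section_unknown}
From now on $q$ is fixed, while $d$, the model, the flow, $\mathscr D$, $U$ and $\ts$ may depend on $n$. Results that hold along all such sequences hold uniformly. If none of these objects depends on $n$, we speak of a \textit{fixed model}. The comparison with the oracle is governed by
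\begin{align*}
\mu_m=\Pb\big(X\notin[\{X_1,\ldots,X_m\}]\big).
\end{align*}
The following bounds are well known, see \cite{hsw,hlw} for the argument behind the first.

\begin{Lemma} \label{lemma_missing}
We have $\mu_m\le V/(m+1)$. In a fixed model, $\mu_m\to0$ for every class $\mathscr D$.
\end{Lemma}
\begin{proof}
Among $m+1$ observations, consider those that lie outside the hull of the others. They are distinct, and the hull of any subset of them contains none of the remaining ones. Hence they form a shattered set, and their number is at most $V$. By exchangeability, the expected number is $(m+1)\mu_m$. The second claim follows from $\mu_m\le\sum_k\pi(k)(1-\pi(k))^m$ and dominated convergence.
\end{proof}

A dot denotes the Jacobian matrix with respect to $\theta$, and $\Vert\cdot\Vert$ is the Euclidean or operator norm. Let $\Theta_0\subset\Theta$ be a closed ball around $\ts$ whose radius $t_0>0$ does not depend on $n$.

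\begin{Assumption} \label{assumption_general} \leavevmode
\begin{description}
\item[(a)] The flow is continuously differentiable on $\Theta_0$. Put
\begin{align*}
L(k,l)=\sup_{\theta\in\Theta_0}\Vert\dot\phi_\theta(k,l)\Vert,\qquad H(k)=\sum_{l\in U}\Big(L(k,l)+\frac{\pi(l)}{\pi(k)}L(l,k)\Big).
\end{align*}
The variables $G(X)^2$ and $H(X)$ are uniformly integrable over $n$.
\item[(b)] The matrix $J=\E[\dot\psi_{\ts}(X)]$ is invertible with $\Vert J^{-1}\Vert\le1/\gamma$ for a constant $\gamma>0$. Moreover,
\begin{align*}
\zeta(t)=\sup_n\E\Big[\sup_{\Vert\theta-\ts\Vert\le t}\Vert\dot\psi_\theta(X)-\dot\psi_{\ts}(X)\Vert\Big]\to0\qquad\text{as }t\to0.
\end{align*}
\end{description}
\end{Assumption}

Part (a) justifies termwise differentiation of $\psi_\theta$ and $\psi_\theta^A$. By shrinking $\Theta_0$ we may and do assume in this section that $\zeta(t_0)\le\gamma/4$. In a fixed model, the assumption only asks for a continuously differentiable flow with $\E[G(X)^2]<\infty$, $\E[\sum_{l\in U}L(X,l)]<\infty$ and $J$ invertible. For instance, it holds in Example \ref{example_all_sets} for every $U\subset\mathbb{N}_0$ that contains two consecutive integers.

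\begin{Theorem} \label{theorem_oracle}
Let Assumption \ref{assumption_general} hold and let $\mu_m\to0$, which is the case if the model is fixed or if $V=o(n)$. With probability tending to one, each of $\Psi_n$ and $\Psi_n^{\OR}$ has exactly one zero in $\Theta_0$, and these zeros satisfy
\begin{align*}
\sqrt n(\hat\theta_n-\hat\theta_n^{\OR})\xrightarrow{\Pb}0 .
\end{align*}
If $J^{-1}\E[\psi_{\ts}(X)\psi_{\ts}(X)^\top]J^{-\top}$ converges to $\Sigma$, then $\sqrt n(\hat\theta_n-\ts)\xrightarrow{D}N(0,\Sigma)$. If $G$ and $H$ are bounded uniformly in $n$, then
\begin{align*}
\Vert\hat\theta_n-\hat\theta_n^{\OR}\Vert=O_{\Pb}\big(\sqrt{\mu_m/n}\big)=O_{\Pb}\big(\sqrt V/n\big).
\end{align*}
\end{Theorem}
\begin{proof}
Let $A=\{X_1,\ldots,X_m\}$ and define
\begin{align*}
\delta_n^2=\E\Vert\psi^A_{\ts}(X)-\psi_{\ts}(X)\Vert^2,\qquad\epsilon_n=\E\sup_{\theta\in\Theta_0}\Vert\dot\psi^A_\theta(X)-\dot\psi_\theta(X)\Vert,\qquad\sigma_n^2=\E\Vert\psi_{\ts}(X)\Vert^2 .
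\end{align*}
We first bound $\delta_n$ and $\epsilon_n$. Let $R$ be the sum of $\Vert\phi_{\ts}(X,l)\Vert$ over all $l\in U$ with $X\not\sim_Al$. Then $\Vert\psi^A_{\ts}(X)-\psi_{\ts}(X)\Vert\le R\le G(X)$. A pair that is not safe has a point outside $[A]$, and $\pi(k)\Vert\phi_{\ts}(k,l)\Vert$ is symmetric in $k$ and $l$. Hence
\begin{align*}
\E[R\mid A]\le\sum_{k,l\in U}\pi(k)\Vert\phi_{\ts}(k,l)\Vert\big(\one\{k\notin[A]\}+\one\{l\notin[A]\}\big)=2\sum_{k\in U\setminus[A]}\pi(k)G(k).
\end{align*}
With $L$ in place of $\Vert\phi_{\ts}\Vert$, the same double sum equals $\sum_{k\in U\setminus[A]}\pi(k)H(k)$. Thus, for every $B>0$,
\begin{align} \label{eq_delta_epsilon}
\begin{split}
\delta_n^2&\le2B\,\E\big[G(X)\one\{X\notin[A]\}\big]+\E\big[G(X)^2\one\{G(X)>B\}\big],\\
\epsilon_n&\le\E\big[H(X)\one\{X\notin[A]\}\big].
\end{split}
\end{align}
Uniform integrability and $\mu_m\to0$ give $\delta_n\to0$ and $\epsilon_n\to0$. If $G,H\le B$, then $\delta_n^2\le2B^2\mu_m$ and $\epsilon_n\le B\mu_m$.

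Next we compare the zeros. Given $A_s$, the differences $\psi_{\ts}^{A_s}(X_i)-\psi_{\ts}(X_i)$, $i\in\mathcal I_s$, are independent, and they are centered by Theorem \ref{theorem_identity}. Therefore
\begin{align} \label{eq_difference}
\E\Vert\Psi_n(\ts)-\Psi_n^{\OR}(\ts)\Vert^2\le\frac{2\delta_n^2}{n},\qquad\E\sup_{\Theta_0}\Vert\dot\Psi_n-\dot\Psi_n^{\OR}\Vert\le\epsilon_n,\qquad\E\Vert\Psi_n^{\OR}(\ts)\Vert^2=\frac{\sigma_n^2}{n}.
\end{align}
The weak law of large numbers for uniformly integrable arrays yields $\sup_{\Theta_0}\Vert\dot\Psi_n^{\OR}-J\Vert\le\zeta(t_0)+o_{\Pb}(1)$. Since $\epsilon_n\to0$ and $\delta_n,\sigma_n$ are bounded, with probability tending to one both $\Psi=\Psi_n$ and $\Psi=\Psi_n^{\OR}$ satisfy
\begin{align*}
\sup_{\Theta_0}\Vert\dot\Psi-J\Vert\le\frac\gamma2,\qquad\Vert\Psi(\ts)\Vert\le\frac{\gamma t_0}2 .
\end{align*}
On this event, $\theta\mapsto\theta-J^{-1}\Psi(\theta)$ maps $\Theta_0$ into itself and has Lipschitz constant $1/2$, so $\Psi$ has a unique zero in $\Theta_0$. We also have $\Vert\Psi(\theta)-\Psi(\theta')\Vert\ge\frac\gamma2\Vert\theta-\theta'\Vert$ on $\Theta_0$. This gives $\Vert\hat\theta_n^{\OR}-\ts\Vert=O_{\Pb}(\sigma_n/\sqrt n)$ and
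\begin{align*}
\frac\gamma2\Vert\hat\theta_n-\hat\theta_n^{\OR}\Vert\le\Vert(\Psi_n-\Psi_n^{\OR})(\hat\theta_n^{\OR})\Vert\le\Vert(\Psi_n-\Psi_n^{\OR})(\ts)\Vert+\sup_{\Theta_0}\Vert\dot\Psi_n-\dot\Psi_n^{\OR}\Vert\,\Vert\hat\theta_n^{\OR}-\ts\Vert .
\end{align*}
By \eqref{eq_difference} we conclude that, whenever Assumption \ref{assumption_general} holds and $\epsilon_n\to0$,
\begin{align} \label{eq_master}
\Vert\hat\theta_n-\hat\theta_n^{\OR}\Vert=O_{\Pb}\Big(\frac{\delta_n+\epsilon_n\sigma_n}{\sqrt n}\Big).
\end{align}
Both statements about the distance to the oracle follow.

Finally, the consistency of $\hat\theta_n^{\OR}$ and $\zeta(t)\to0$ give $0=\Psi_n^{\OR}(\ts)+(J+o_{\Pb}(1))(\hat\theta_n^{\OR}-\ts)$. Hence
\begin{align*}
\sqrt n(\hat\theta_n-\ts)=-J^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi_{\ts}(X_i)+o_{\Pb}(1).
\end{align*}
The Lindeberg condition holds because $G(X)^2$ is uniformly integrable, and the normal limit follows.
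\end{proof}

\begin{Remark}
In \cite{fischer} the test functions may depend on the domain in a general way. In a fixed model we can allow this too. Given flows $\phi^D$ for $D\subset S$, let the oracle use $\phi^U$ and let the $s$th sum in \eqref{eq_estimator} use $\phi^{S\cap[A_s]}$. Suppose that Assumption \ref{assumption_general} holds with a supremum over $D\subset U$ in each term of $G$ and $H$. Suppose also that for all $k,l\in U$, the functions $\theta\mapsto\phi_\theta^{S\cap[A_s]}(k,l)$ and $\theta\mapsto\phi_\theta^U(k,l)$ agree with probability tending to one. Then $\delta_n,\epsilon_n\to0$ by dominated convergence, and \eqref{eq_master} applies. For a finite $U$, as in \cite[Theorem 4.4]{fischer}, we have $A_1=A_2=U$ with probability tending to one, and on this event $\hat\theta_n$, $\hat\theta_n^{\PI}$ and $\hat\theta_n^{\OR}$ coincide.
\end{Remark}

\begin{Remark} \label{remark_plugin}
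The plug-in equations omit only terms $\phi_\theta(X_i,l)$ for which $l$ lies outside the hull of the other $n-1$ observations. If $G,H\le B$, their difference from $\Psi_n^{\OR}$ at $\ts$ therefore has expected norm at most $B\mu_{n-1}$, and the same bound holds for the supremum of its derivative. The proof above gives $\Vert\hat\theta_n^{\PI}-\hat\theta_n^{\OR}\Vert=O_{\Pb}(V/n)$ for $V=o(n)$. Theorem \ref{theorem_lower_class} shows that this order is attained.
\end{Remark}

\begin{Example}
The oracle may be the maximum likelihood estimator. Let $p_\theta(k)\propto p_0(k)\exp(\theta^\top T(k))$ with $\Vert T\Vert\le1$, and take $\phi_\theta(k,l)=p_\theta(l)(T(l)-T(k))$. Writing $p_\theta(U)=\sum_{l\in U}p_\theta(l)$, we get $\psi_\theta(k)=p_\theta(U)(\E_\theta[T\mid U]-T(k))$. So $\Psi_n^{\OR}=0$ is the likelihood equation for the known domain, and $J=p_{\ts}(U)\Cov(T(X))$. On $\Theta_0$, the flow and its first two derivatives are bounded by a constant times $p_{\ts}(l)$. Hence Assumption \ref{assumption_general} holds with bounded $G$ and $H$ if the eigenvalues of $J$ stay away from zero. For $V=o(n)$, the estimator $\hat\theta_n$ then attains the Cram\'er--Rao bound of the model with known domain.
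\end{Example}

\section{High-dimensional rectangles} \label{section_rectangles}
Let now $\mathscr D$ be the class of rectangles. If $d\gg n$, the hull of the sample need not be close to $U$, and almost all terms of the oracle equations may be missing from \eqref{eq_estimator}. We show that the remaining terms suffice to estimate $\ts$.

We consider flows that vanish unless $k-l=\pm\ee_j$ for some $j$. Such a pair $e=\{k,l\}\subset U$ is called an \textit{edge}. For an edge $e$ and a set $A\subset U$, define
\begin{gather*}
W(e)=\pi(k)\dot\phi_{\ts}(k,l)+\pi(l)\dot\phi_{\ts}(l,k),\\
J^A=\E[\dot\psi^A_{\ts}(X)]=\sum_{e\text{ safe for }A}W(e),\qquad C^A=\E[\psi^A_{\ts}(X)\psi^A_{\ts}(X)^\top],
\end{gather*}
where the expectations are over $X$ only. We write $\preceq$ for the positive semidefinite order and $I$ for the identity matrix.

\begin{Assumption} \label{assumption_rectangles}
The following holds with constants $B,\gamma>0$ that do not depend on $n$.
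\begin{description}
\item[(a)] The flow is continuously differentiable on $\Theta_0$. Each $\dot\phi_\theta(k,l)$ is symmetric and positive semidefinite, and with $t=\Vert\theta-\ts\Vert$,
\begin{align*}
\exp(-Bt)\,\dot\phi_{\ts}(k,l)\preceq\dot\phi_\theta(k,l)\preceq\exp(Bt)\,\dot\phi_{\ts}(k,l).
\end{align*}
\item[(b)] There are weights $\omega(e)\ge0$ with $\sum_{e\ni k}\omega(e)\le B\pi(k)$ for all $k\in U$, such that every edge $e=\{k,l\}$ satisfies
\begin{align*}
\tr W(e)\le\omega(e),\qquad\pi(k)^2\phi_{\ts}(k,l)\phi_{\ts}(k,l)^\top\preceq\omega(e)W(e).
\end{align*}
\item[(c)] $J=\sum_eW(e)\succeq\gamma I$.
\end{description}
\end{Assumption}

Parts (a) and (b) ask for monotone and bounded estimating functions. Examples \ref{example_negmult} and \ref{example_expfam} show how to arrange this. Part (c) says that the oracle equations identify the parameter. For every $A\subset U$, we have on $U$
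\begin{align} \label{eq_consequences}
\Vert\psi^A_{\ts}\Vert\le B,\qquad0\preceq\dot\psi^A_{\ts}\preceq BI,\qquad\text{and moreover}\qquad C^A\preceq2BJ^A .
\end{align}
The first two bounds follow from $\pi(k)\Vert\phi_{\ts}(k,l)\Vert\le\omega(e)$ and $\pi(k)\tr\dot\phi_{\ts}(k,l)\le\omega(e)$. For the third, let $u\in\mathbb{R}^q$ and let the sums run over the safe edges containing $k$. The Cauchy--Schwarz inequality gives
\begin{align*}
\pi(k)\big(u^\top\psi_{\ts}^A(k)\big)^2\le\frac1{\pi(k)}\Big(\sum_e\sqrt{\omega(e)\,u^\top W(e)u}\Big)^2\le B\sum_eu^\top W(e)u ,
\end{align*}
and it remains to sum over $k$.

The next lemma is the main step. It shows that the safe edges carry a share of $J$ of order at least $\min\{1,n/d\}$ in every direction, whatever the dependence between the coordinates.

\begin{Lemma} \label{lemma_information}
Let Assumption \ref{assumption_rectangles} hold and let $A=\{X_1,\ldots,X_m\}$. Then
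\begin{align*}
\Pb\big(J^A\succeq\kappa_nI\big)\ge1-\frac{2d}{2^m}-\frac{64B^3}{\gamma^3m},\qquad\text{where}\quad\kappa_n=\frac\gamma4\cdot\frac{m}{m+32B^2d/\gamma^2}.
\end{align*}
\end{Lemma}
\begin{proof}
We begin by ordering the edges. Let $M_j\in\mathbb{Z}$ be a median of the $j$th coordinate of $X$. The \textit{outer endpoint} of an edge $\{k,k+\ee_j\}$ is the endpoint whose $j$th coordinate is farther from $M_j$, and this distance is the \textit{height} of the edge. Divide the edges into $2d$ groups, according to the direction $j$ and the side of $M_j$ on which the outer endpoint lies. The event
\begin{align*}
\mathcal E=\Big\{\min_{x\in A}x_j\le M_j\le\max_{x\in A}x_j\text{ for all }j\Big\}
\end{align*}
has probability at least $1-2d\,2^{-m}$. By \eqref{eq_safe_rectangle}, the following holds on $\mathcal E$: if $A$ contains the outer endpoint of an edge of height $t$, then all edges of the same group with height at most $t$ are safe.

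We next discard a small part of $J$. Let $\nu$ be the measure on edges given by $\nu(e)=\tr W(e)$, and let $\nu_g$ be the mass of the group $g$. Assumption \ref{assumption_rectangles} gives $\gamma\le\sum_g\nu_g\le B$. Let $\mathcal G$ be the set of groups with $\nu_g\ge\gamma/(8d)$, and put $\eta=\gamma/(4B)\le1/4$. For $g\in\mathcal G$, let $t_g\ge1$ be the largest integer such that the edges of $g$ with height at least $t_g$ have mass at least $\eta\nu_g$. Let $W_g$ be the sum of $W(e)$ over the edges of $g$ with height at most $t_g$. The edges that occur in none of these sums have total mass at most $2d\cdot\gamma/(8d)+\eta B=\gamma/2$. As all $W(e)$ are positive semidefinite,
\begin{align} \label{eq_core}
\sum_{g\in\mathcal G}W_g\succeq\frac\gamma2I .
\end{align}

To remove the dependence between the groups, we let each observation count for at most one of them. Give $X_1,\ldots,X_m$ independent random marks as follows. If $X_i=k$, each edge $e$ with outer endpoint $k$ is chosen as the mark with probability $\nu(e)/(B\pi(k))$. These probabilities sum to at most one, and with the remaining probability there is no mark. The marks are then i.i.d., and each equals $e$ with probability $\nu(e)/B$. For $g\in\mathcal G$, let $\chi_g$ be the indicator that some mark belongs to $g$ and has height at least $t_g$. On $\mathcal E$ we have
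\begin{align} \label{eq_marks}
J^A\succeq\sum_{g\in\mathcal G}\chi_gW_g .
\end{align}
A single mark has the required property with probability $\rho_g\ge\eta\nu_g/B\ge\gamma^2/(32B^2d)$. Since $(1-\rho)^m\le1/(1+m\rho)$, the mean $h_g=\E[\chi_g]=1-(1-\rho_g)^m$ satisfies
\begin{align*}
h_g\ge\frac{m\rho_g}{1+m\rho_g}\ge\frac{4\kappa_n}\gamma,\qquad\frac{1-h_g}{h_g}\le\frac1{m\rho_g}\le\frac{B}{m\eta\nu_g}.
\end{align*}
For $g\ne g'$ we have $\Cov(\chi_g,\chi_{g'})=(1-\rho_g-\rho_{g'})^m-(1-\rho_g)^m(1-\rho_{g'})^m\le0$ and $\tr(W_gW_{g'})\ge0$. Moreover, $\tr(W_g^2)\le\nu_g^2$. Hence $Y=\sum_{g\in\mathcal G}\chi_gW_g/h_g$ satisfies, in the Frobenius norm,
\begin{align*}
\E\Vert Y-\E Y\Vert_F^2=\sum_{g,g'\in\mathcal G}\frac{\Cov(\chi_g,\chi_{g'})}{h_gh_{g'}}\tr(W_gW_{g'})\le\sum_{g\in\mathcal G}\frac{1-h_g}{h_g}\nu_g^2\le\frac{B^2}{m\eta}=\frac{4B^3}{\gamma m}.
\end{align*}
By \eqref{eq_core} and Chebyshev's inequality, $Y\succeq\frac\gamma4I$ with probability at least $1-64B^3/(\gamma^3m)$. If $\mathcal E$ also occurs, then \eqref{eq_marks} gives $J^A\succeq(4\kappa_n/\gamma)Y\succeq\kappa_nI$.
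\end{proof}

For $s=1,2$ we abbreviate $J_s=J^{A_s}$, $C_s=C^{A_s}$, $n_s=\vert\mathcal I_s\vert$ and $\Psi_{n,s}(\theta)=n_s^{-1}\sum_{i\in\mathcal I_s}\psi^{A_s}_\theta(X_i)$.

\begin{Theorem} \label{theorem_rectangles}
Let Assumption \ref{assumption_rectangles} hold and let $d=o(n^2)$. With probability tending to one, $\Psi_n$ has exactly one zero $\hat\theta_n$ in $\Theta_0$, and
\begin{align*}
\Vert\hat\theta_n-\ts\Vert=O_{\Pb}\bigg(\frac1{\sqrt n}+\frac{\sqrt d}n\bigg).
\end{align*}
The same is true for the zero $\tilde\theta_n$ of $\Psi_{n,1}$. If in addition $\Pb(J_1\preceq BC_1)\to1$, then
\begin{align*}
\sqrt m\,C_1^{-1/2}J_1(\tilde\theta_n-\ts)\xrightarrow{D}N(0,I).
\end{align*}
\end{Theorem}
\begin{proof}
We have $1/(n\kappa_n)=O(1/n+d/n^2)\to0$, and $\Pb(J_s\succeq\kappa_nI)\to1$ by Lemma \ref{lemma_information}. Fix $s$ and condition on a value of $A_s$ with $J_s\succeq\kappa_nI$. Theorem \ref{theorem_identity} and \eqref{eq_consequences} give
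\begin{align*}
\E\big[\Vert J_s^{-1/2}\Psi_{n,s}(\ts)\Vert^2\mid A_s\big]=\frac{\tr(J_s^{-1}C_s)}{n_s}\le\frac{2Bq}{n_s}.
\end{align*}
The matrices $Z_i=J_s^{-1/2}\dot\psi_{\ts}^{A_s}(X_i)J_s^{-1/2}$, $i\in\mathcal I_s$, are conditionally i.i.d.\ with mean $I$, and $0\preceq Z_i\preceq(B/\kappa_n)I$. Thus $\E[\tr Z_i^2\mid A_s]\le Bq/\kappa_n$, and the mean squared Frobenius distance of their average from $I$ is at most $Bq/(n_s\kappa_n)\to0$. We have shown that
\begin{align} \label{eq_normalized}
J_s^{-1/2}\Psi_{n,s}(\ts)=O_{\Pb}(n^{-1/2}),\qquad J_s^{-1/2}\dot\Psi_{n,s}(\ts)J_s^{-1/2}\xrightarrow{\Pb}I,\qquad s=1,2.
\end{align}

Put $K=(n_1J_1+n_2J_2)/n$ and $c=\frac12\exp(-Bt_0)$. By \eqref{eq_normalized} and Assumption \ref{assumption_rectangles}(a), with probability tending to one we have $K\succeq\kappa_nI$ and $\dot\Psi_n\succeq cK$ on $\Theta_0$. Since $\dot\Psi_n$ is symmetric, $\Psi_n$ is then the gradient of a strictly convex function and has at most one zero in $\Theta_0$. As $K\succeq J_s/3$,
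\begin{align*}
\xi=\Vert K^{-1/2}\Psi_n(\ts)\Vert\le\sqrt3\sum_{s=1}^2\Vert J_s^{-1/2}\Psi_{n,s}(\ts)\Vert=O_{\Pb}(n^{-1/2}).
\end{align*}
Let $R=\xi/c+n^{-1/2}$. The ellipsoid $\{\theta:\Vert K^{1/2}(\theta-\ts)\Vert\le R\}$ lies within distance $R/\sqrt{\kappa_n}=O_{\Pb}((n\kappa_n)^{-1/2})$ of $\ts$, and hence in $\Theta_0$ with probability tending to one. On its boundary,
\begin{align*}
(\theta-\ts)^\top\Psi_n(\theta)\ge cR^2-R\xi>0 .
\end{align*}
The minimum of the convex function over the ellipsoid is therefore attained in the interior, at a zero of $\Psi_n$. This proves the first claim. The same argument with $K=J_1$ applies to $\tilde\theta_n$.

For the last claim, write $0=\Psi_{n,1}(\ts)+\bar J(\tilde\theta_n-\ts)$, where $\bar J$ is the average of $\dot\Psi_{n,1}$ over the segment from $\ts$ to $\tilde\theta_n$. Consistency, Assumption \ref{assumption_rectangles}(a) and \eqref{eq_normalized} give $J_1^{-1/2}\bar JJ_1^{-1/2}\to I$ in probability, so that
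\begin{align*}
\sqrt m\,J_1^{1/2}(\tilde\theta_n-\ts)=-\sqrt m\,J_1^{-1/2}\Psi_{n,1}(\ts)+o_{\Pb}(1).
\end{align*}
On the event $\kappa_nI\preceq J_1\preceq BC_1$, the matrix $C_1^{-1/2}J_1^{1/2}$ has norm at most $\sqrt B$. Multiplying by it gives
\begin{align*}
\sqrt m\,C_1^{-1/2}J_1(\tilde\theta_n-\ts)=-\sum_{i=1}^m\frac{C_1^{-1/2}\psi_{\ts}^{A_1}(X_i)}{\sqrt m}+o_{\Pb}(1).
\end{align*}
Given $A_1$ in this event, the summands are i.i.d.\ and centered with covariance $I/m$. Their norm is at most $(B^3/(m\kappa_n))^{1/2}\to0$. The Lindeberg central limit theorem, applied conditionally, completes the proof.
\end{proof}

\begin{Example} \label{example_negmult}
Let $S=\mathbb{N}_0^d$ and $\vert k\vert=\sum_jk_j$, and let $\lambda_j=z_j^\top\theta/d$ with known covariates $z_j\in\mathbb{R}^q$, $\Vert z_j\Vert\le1$. We consider independent Poisson counts and the negative multinomial distribution of \cite[Example 3.3]{fischer} with a fixed known $r>0$, that is,
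\begin{align*}
p_\theta(k)\propto\prod_{j=1}^d\frac{\lambda_j^{k_j}}{k_j!}\qquad\text{and}\qquad p_\theta(k)\propto\Gamma(r+\vert k\vert)\prod_{j=1}^d\frac{\lambda_j^{k_j}}{k_j!}.
\end{align*}
Put $w(k)=1/(\vert k\vert+1)$ in the first case and $w(k)=(r+\vert k\vert)/(\vert k\vert+1)$ in the second. Example \ref{example_density} with $\tau_\theta^{(j)}(k)=k_j$ and $f_j(k)=z_j/\vert k\vert$ for $k\neq0$ gives
\begin{align*}
\phi_\theta(k,k+\ee_j)=z_j\lambda_jw(k),\qquad\phi_\theta(k,k-\ee_j)=-z_jk_j/\vert k\vert .
\end{align*}
For $i\in\mathcal I_s$, let $\hat a_{ij}$ and $\hat b_{ij}$ be the minimum and maximum of the $j$th coordinate over $A_s$. With $0/0=0$, the estimator is
\begin{align} \label{eq_closed_form}
\hat\theta_n=\bigg(\frac1d\sum_{i,j}z_jz_j^\top w(X_i)\one\{\hat a_{ij}\le X_i^{(j)}<\hat b_{ij}\}\bigg)^{-1}\sum_{i,j}z_j\frac{X_i^{(j)}}{\vert X_i\vert}\one\{\hat a_{ij}<X_i^{(j)}\le\hat b_{ij}\}.
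\end{align}
From here on $\lambda_j$ refers to $\ts$. Suppose that, for a constant $c_0>0$,
\begin{align*}
c_0\le d\lambda_j\le\frac1{c_0}\text{ for all }j,\qquad0\in U,\qquad\frac1d\sum_{j:\ \ee_j\in U}z_jz_j^\top\succeq c_0I,
\end{align*}
and in the negative multinomial case also $\sum_j\lambda_j\le1-c_0$. We check that all conclusions of Theorem \ref{theorem_rectangles} hold for $d=o(n^2)$.

Part (a) of Assumption \ref{assumption_rectangles} is immediate, with $t_0=c_0/2$. For $e=\{k,k+\ee_j\}$ we have $W(e)=\pi(k)w(k)z_jz_j^\top/d$, and both inequalities in (b) hold with
\begin{align*}
\omega(e)=\frac{\pi(k)\lambda_jw(k)}{c_0}=\frac{\pi(k+\ee_j)(k_j+1)}{c_0(\vert k\vert+1)} .
\end{align*}
The two expressions show that $\sum_{e\ni k}\omega(e)\le\pi(k)(c_0^{-2}\sup w+c_0^{-1})$. Part (c) follows by keeping only the edges $\{0,\ee_j\}$, because $\pi(0)\ge p_{\ts}(0)$, which is at least $\exp(-1/c_0)$ in the first case and $c_0^r$ in the second.

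It remains to compare $J^A$ and $C^A$ for $A=A_1$. With probability tending to one, $0\in A$. Let $\Lambda$ be the set of coordinates that are nonzero somewhere on $A$. Then $J^A\preceq(\sup w/d)\sum_{j\in\Lambda}z_jz_j^\top$. For $j\in\Lambda$ we have $\ee_j\in U$ and
\begin{align*}
\frac{w(\ee_j)}{w(0)}\psi^A_{\ts}(0)-\psi^A_{\ts}(\ee_j)=\alpha_jz_j\qquad\text{with}\quad\alpha_j\in\{1,\,1+\lambda_jw(\ee_j)\}.
\end{align*}
Hence $(u^\top z_j)^2$ is at most a constant times $(u^\top\psi^A_{\ts}(0))^2+(u^\top\psi^A_{\ts}(\ee_j))^2$. Multiply by $\pi(\ee_j)=\pi(0)w(0)\lambda_j$, which is of order $1/d$, and sum over $j\in\Lambda$. This gives $J^A\preceq BC^A$ for a sufficiently large constant $B$.
\end{Example}

\begin{Example} \label{example_expfam}
Let $p_\theta(k)\propto p_0(k)\exp(\theta^\top T(k))$ with arbitrary $p_0$, and suppose that $\Delta=T(l)-T(k)$ has norm at most one for neighboring $k,l$. For such pairs take
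\begin{align*}
\phi_\theta(k,l)=\frac{\Delta}{2d}\cdot\frac{p_\theta(l)}{p_\theta(k)+p_\theta(l)},\qquad\omega(e)=\frac1{2d}\cdot\frac{\pi(k)\pi(l)}{\pi(k)+\pi(l)} .
\end{align*}
Then $\dot\phi_\theta(k,l)=\Delta\Delta^\top\ell'(\log(p_\theta(l)/p_\theta(k)))/(2d)$, where $\ell$ is the logistic function, and $\vert(\log\ell')'\vert\le1$. Moreover, $\pi(k)\phi_{\ts}(k,l)=\omega(e)\Delta$ and $W(e)=\omega(e)\Delta\Delta^\top$. So parts (a) and (b) hold with $B=1$, and the rate in Theorem \ref{theorem_rectangles} only requires $J\succeq\gamma I$.
\end{Example}

\section{Lower bounds} \label{section_lower}
In this section $\bar\theta_n$ denotes an arbitrary estimator, which may use the model and the class $\mathscr D$ but not $U$. We first show that Theorem \ref{theorem_oracle} and Remark \ref{remark_plugin} are sharp for every class of domains.

\begin{Theorem} \label{theorem_lower_class}
Let $\mathscr D$ have VC dimension $V\ge3$, let $n\ge108$ and put $v=\min\{V-2,n\}$. There are a model with $q=1$ and $\ts=1$, a flow that is affine in $\theta$, and a finite family of domains from $\mathscr D$ with the following properties. For each domain, $G,H\le5/4$ and $J\ge1/2$, so that Assumption \ref{assumption_general} holds. Every estimator satisfies
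\begin{align*}
\max_U\Pb\Big(\vert\bar\theta_n-\hat\theta_n^{\OR}\vert\ge\frac{\sqrt v}{100n}\Big)\ge\frac16,\qquad\text{and moreover}\qquad\max_U\Pb\Big(\hat\theta_n^{\PI}-\hat\theta_n^{\OR}\ge\frac v{25n}\Big)\ge\frac23 .
\end{align*}
For rectangles with $d\ge2$, the same holds with $v=\min\{d-1,n\}$ and a flow from Example \ref{example_density}.
\end{Theorem}
\begin{proof}
Let $S=\{x_0,x_1,y_1,\ldots,y_v\}$ be shattered. Then $U_\Lambda=\{x_0,x_1\}\cup\{y_j:j\in\Lambda\}$ is a possible domain for every $\Lambda\subset\{1,\ldots,v\}$. This is all we need, so for rectangles we can instead take $x_0=0$, $x_1=\ee_d$ and $y_j=\ee_j$. Let $p_\theta$ be proportional to $1$ at $x_0$, to $\theta$ at $x_1$, and to $\theta/(4n)$ at each $y_j$. For $l\ne x_0$ put $\phi_\theta(x_0,l)=p_\theta(l)/p_\theta(x_0)$ and $\phi_\theta(l,x_0)=-1$, and let the flow vanish otherwise. With $a_\Lambda=1+\vert\Lambda\vert/(4n)\in[1,5/4]$, we get $G=H=a_\Lambda$ at $x_0$ and $G=H=1$ elsewhere. Also $\pi(x_0)=1/(1+a_\Lambda)$ and $J=a_\Lambda/(1+a_\Lambda)\ge1/2$.

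Let $N_0$ be the number of observations equal to $x_0$, and let $\hat\Lambda$ be the set of $j$ for which $y_j$ is observed. Define
\begin{align*}
\mathcal E=\big\{0<N_0\le2n/3,\ \vert\hat\Lambda\vert\le v/2\big\}.
\end{align*}
Since $\pi(x_0)\in[4/9,1/2]$, the first condition fails with probability at most $9/n\le1/12$ by Chebyshev's inequality. Since $\E\vert\hat\Lambda\vert\le v/8$, the second fails with probability at most $1/4$. So $\Pb(\mathcal E)\ge2/3$ for every $\Lambda$. On $\mathcal E$ we have
\begin{align*}
\hat\theta_n^{\OR}=F(\vert\Lambda\vert),\qquad\text{where}\quad F(b)=\frac{n-N_0}{N_0}\cdot\frac1{1+b/(4n)},
\end{align*}
and
\begin{align} \label{eq_gap}
F(b)-F(b+1)\ge\frac12\cdot\frac1{4n}\cdot\frac{16}{25}=\frac2{25n},\qquad b=0,\ldots,v-1 .
\end{align}
The sample lies in $U_{\hat\Lambda}$, hence so does the part of its hull in $S$. This gives $\hat\theta_n^{\PI}\ge F(\vert\hat\Lambda\vert)$ on $\mathcal E$. For $\Lambda=\{1,\ldots,v\}$, the claim about the plug-in estimator now follows from \eqref{eq_gap}.

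For the other claim, draw $\Lambda$ with probability proportional to $(1+a_\Lambda)^n$. This weight cancels the normalizing constant in the likelihood, so given the sample, $\Lambda$ is uniform on the supersets of $\hat\Lambda$. Thus $\vert\Lambda\vert-\vert\hat\Lambda\vert$ is binomial with success probability $1/2$ and $u=v-\vert\hat\Lambda\vert$ trials. On $\mathcal E$ we have $u\ge v/2$, and each value has conditional probability at most $\min\{1/2,u^{-1/2}\}$. By \eqref{eq_gap}, at most $\lceil\sqrt v/4\rceil$ values of $b$ satisfy $\vert\bar\theta_n-F(b)\vert<\sqrt v/(100n)$. Their total conditional probability is at most $1/2$ if $v\le16$, and at most $(\sqrt v/2)\sqrt{2/v}<3/4$ otherwise. The average over $\Lambda$ of the probability in the theorem is therefore at least $\frac23\cdot\frac14$.
\end{proof}

Hence uniform asymptotic equivalence with the oracle is possible if and only if $V=o(n)$, and the plug-in estimator achieves it if and only if $V=o(\sqrt n)$. For rectangles, the plug-in estimator can be inconsistent once $d$ is of order $n$.

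We finally bound the estimation error itself. Let $\Pb_{\theta,\Lambda}$ refer to $d$ independent Poisson counts of mean $\theta/d$, truncated to the rectangle whose $j$th side is $\mathbb{N}_0$ for $j\in\Lambda$ and $\{0\}$ otherwise. For $\theta\in[1,2]$ and $\vert\Lambda\vert\ge d/2$, this is a case of Example \ref{example_negmult} with $z_j=1$ and $c_0=1/2$. The oracle Stein estimator with constant test functions is $d\sum_i\vert X_i\vert/(n\vert\Lambda\vert)$. Its asymptotic variance is $1$ if $\theta\to1$ and $\vert\Lambda\vert/d\to1$. The proof below hides a change of the parameter behind a random domain, an idea used for Gaussians in \cite{dgtz}. The function
\begin{align*}
\beta(\lambda)=1-\frac\lambda{\mathrm e^\lambda-1}
\end{align*}
is familiar from the zero-truncated Poisson distribution \cite{david}. It is increasing and satisfies $0<\beta(\lambda)<\min\{1,\lambda/2\}$ for $\lambda>0$.

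\begin{Theorem} \label{theorem_lower_poisson} \leavevmode
\begin{description}
\item[(a)] Let $r_n=\min\{1,\max\{n^{-1/2},\sqrt d/n\}\}$. For all $n$ and $d$, every estimator satisfies
\begin{align*}
\sup_{\theta\in[1,2],\ \vert\Lambda\vert\ge d/2}\Pb_{\theta,\Lambda}\big(\vert\bar\theta_n-\theta\vert\ge r_n/8\big)\ge\frac15 .
\end{align*}
\item[(b)] Let $n/d\to\lambda\in(0,\infty)$. Suppose that $\sqrt n(\bar\theta_n-\theta_n)\xrightarrow{D}N(0,\sigma^2)$ under $\Pb_{\theta_n,\Lambda_n}$ for all sequences with $\theta_n\to1$ and $\vert\Lambda_n\vert/d\to1$. Then $\sigma^2\ge1/\beta(\lambda)>1$.
\end{description}
\end{Theorem}
\begin{proof}
For $h\in(0,1]$ put $\lambda_0=n/d$, $\lambda_1=(1+h)\lambda_0$ and $\rho=(1-\mathrm e^{-\lambda_0})/(1-\mathrm e^{-\lambda_1})$. By concavity, $1/(1+h)\le\rho\le1$. Let $Q_0$ be the law of the sample for $\theta=1$ and $\Lambda=\{1,\ldots,d\}$. Let $Q_1$ be its law when $\theta=1+h$ and each $j$ is included in $\Lambda$ independently with probability $\rho$.

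Under both laws, the $d$ columns $(X_1^{(j)},\ldots,X_n^{(j)})$ are independent, and each vanishes with the same probability $\mathrm e^{-\lambda_0}$. Given that a column does not vanish, its sum is zero-truncated Poisson with parameter $\lambda_0$ under $Q_0$ and $\lambda_1$ under $Q_1$. Given its sum, the column has the same multinomial law in both cases. The zero-truncated Poisson laws form an exponential family with natural parameter $\log\lambda$ and variance $\lambda\beta(\lambda)/(1-\mathrm e^{-\lambda})$. By Taylor's formula for the log-partition function, there is $\tilde\lambda\in[\lambda_0,\lambda_1]$ such that the Kullback--Leibler divergence satisfies
\begin{align} \label{eq_kl}
\KL(Q_0\Vert Q_1)=d(1-\mathrm e^{-\lambda_0})\frac{\log^2(1+h)}2\cdot\frac{\tilde\lambda\beta(\tilde\lambda)}{1-\mathrm e^{-\tilde\lambda}}\le\frac{nh^2}2(1+h)\,\beta\Big(\frac{(1+h)n}d\Big).
\end{align}

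For (a), take $h=r_n/4$. Then \eqref{eq_kl} is at most $nh^2\min\{1,n/d\}\le1/16$, so by Pinsker's inequality the total variation distance is less than $1/5$. Hence
\begin{align*}
Q_0\big(\vert\bar\theta_n-1\vert\ge h/2\big)+Q_1\big(\vert\bar\theta_n-1-h\vert\ge h/2\big)\ge\frac45 .
\end{align*}
Since $1-\rho\le1/5$, Markov's inequality shows that $\vert\Lambda\vert<d/2$ has probability at most $2/5$. The left-hand side is therefore at most $2/5$ plus twice the supremum in (a), which proves the claim.

For (b), take $h=n^{-1/2}$. By Markov's inequality, $\vert\Lambda\vert/d\ge1-n^{-1/4}$ with probability tending to one. The assumed convergence holds along every sequence of such sets, and hence uniformly over them. It follows that $\sqrt n(\bar\theta_n-1)$ converges to $N(0,\sigma^2)$ under $Q_0$ and to $N(1,\sigma^2)$ under $Q_1$. The divergence does not increase when we pass to a statistic, and it is lower semicontinuous under weak convergence. So \eqref{eq_kl} gives $1/(2\sigma^2)\le\beta(\lambda)/2$.
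\end{proof}

By part (a), the rate in Theorem \ref{theorem_rectangles} is minimax optimal, and the closed-form estimator \eqref{eq_closed_form} attains it. In this model a uniformly consistent estimator exists if and only if $d=o(n^2)$. By part (b), when $d$ is proportional to $n$, an unknown rectangle increases the asymptotic variance of every estimator that is locally uniformly asymptotically normal.

\end{document}
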